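\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\setlist[enumerate]{label=(\alph*),leftmargin=*}

\title{Sharp Bounds with Many Controls:\\ Hidden Convexity in Regressions with Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates are bracketed or missing for unknown reasons, existing characterizations of the sharp identified set examine one parameter vector at a time, which is impractical with many controls. We show that these problems have a hidden convex structure. In the logit model, with an unrestricted observation process and no support bounds on missing controls, the profile log-likelihood is concave in all coefficients except those of bracketed covariates. Without brackets, it is concave for every canonical exponential-family regression. Both results maintain the model on a box containing the observed covariate values. Without missing values, the sharp set for the control coefficients, given the others, is exactly that of an interval-outcome regression. This holds for every continuous monotone binary link, and for linear regression when brackets are narrow relative to the residual noise. For the logit model we obtain confidence regions that cover the whole identified set in finite samples, are convex in the control coefficients, and give Bahadur-efficient subvector tests. The profile likelihood can be maximized approximately in polynomial time when the number of bracketed covariates is fixed. Deciding whether a sign is identified is NP-hard when that number is unrestricted, and in linear regression without the noise condition.
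\end{abstract}

\section{Introduction}

Applied regressions usually have one coefficient of interest and many controls. Some variables are reported in brackets, others are left blank, and the reasons are seldom known. Consider
\begin{equation}\label{eq:model}
\E[Y\mid X,Z]=F(X'\beta+Z'\gamma),
\end{equation}
where $X$ is known only to lie in a reported box, and the controls $Z$ and the outcome $Y$ are observed or missing. The sharp identified set consists of the values $\theta=(\beta,\gamma)$ that some observation process can reconcile with the data.

Fankhauser and Peled (2026) characterize this set for general conditional moment models on compact domains. Their support-function inequalities decide whether a given $\theta$ belongs to it. A bound on one coefficient also requires a global search over all the others. In their application, which has one bracketed covariate and 16 controls, they forgo that search: they hold $\gamma$ at an estimate based on midpoint imputation, and note that their coverage guarantee is then lost.

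There is reason to expect the search to be hard. In the linear model, each support-function inequality requires a \emph{convex} function of $\theta$ to be nonnegative, so it removes a convex region from the parameter space. We show that the intersection of all the inequalities is nevertheless convex in $\gamma$ in the leading regression models. The paper has three sets of results.

First, we establish convexity. For the logit model, we maximize the likelihood over the covariate distribution and over all observation processes. Theorem~\ref{T:likelihood} shows that the resulting log-likelihood is concave in $\gamma$ for each $\beta$, as it is with complete data. Brackets may overlap, missingness may follow any pattern, and both may depend on the latent values. If nothing is bracketed, the entire identified set is convex. This last conclusion extends to probit and to all canonical exponential families, including multinomial logit, Poisson and Gaussian regression. The theorem places no support bounds on missing controls, and does not extrapolate the model beyond a box containing the observed values. For logit and probit, extrapolating would not change the profile likelihood as long as the missing controls have nonzero coefficients.

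Theorem~\ref{T:interval} treats brackets without missing values. Given $\beta$, the data restrict $\gamma$ exactly through two bounds, $t_l(Z)\le Z'\gamma\le t_u(Z)$. For binary outcomes this holds with any continuous monotone link. For linear regression it holds under a condition on observables. With Gaussian residuals, it suffices that $X'\beta$ vary by at most $0.7$ residual standard deviations within a bracket.

Second, we develop inference for the logit model. Theorem~\ref{T:inference} gives a confidence region with an explicit critical value. It covers the whole identified set at every sample size and is convex in $\gamma$. As the instrument class grows, it excludes every parameter outside the sharp set, and the tests obtained by projecting it attain the best possible Bahadur exponent at every data distribution.

Third, we determine what can be computed. For finitely supported data, Theorem~\ref{T:program} expresses the logit profile likelihood exactly as a program with one constraint per pair of observations. It needs no partition of the covariate space and no grid over $\gamma$. Proposition~\ref{P:hard} shows that the restrictions above cannot simply be dropped. Sign identification is NP-hard to decide for logit with many bracketed covariates, and for linear regression with one bracketed covariate and no noise condition.

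Besides Fankhauser and Peled (2026), the closest work is Manski and Tamer (2002), who treat interval covariates under mean independence, and Aucejo, Bugni and Hotz (2017), who give outer sets for missing covariates. Schennach (2014) and Botosaru, Loh and Muris (2026) exploit convexity in the latent \emph{distribution} at a fixed parameter. Our results concern convexity in the \emph{parameter}. Beresteanu, Molchanov and Molinari (2011) and Dunias (2026) study best linear prediction, where the identified set need not be convex. Koh (2022) uses logit errors to obtain convex outer sets in discrete games.

A second literature profiles the likelihood over unknown coarsening or selection mechanisms; see Jaeger (2006), Plass et al.\ (2015), and Chen, Christensen and Tamer (2018). We use the same criterion and establish its shape. The duality between Kullback--Leibler projection and expected log-payoffs is developed in general by Gr\"unwald, de Heide and Koolen (2024) and Larsson, Ramdas and Ruf (2025). Our step is to find a family of payoffs that exhausts the model and is log-convex in $\gamma$. Kaido and Zhang (2025), building on Wasserman, Ramdas and Balakrishnan (2020), give finite-sample tests for incomplete choice models with observed covariates. Canay (2010) proves large-deviations optimality for finitely many moment inequalities.

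Section~\ref{S:id} contains the convexity theorems, Section~\ref{S:inf} treats inference, and Section~\ref{S:impl} treats computation. Proofs are in the appendices.

\paragraph{Notation.} We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The continuous functions on $A$ are $C(A)$, and the Borel probability measures are $\Delta(A)$. The Kullback--Leibler divergence is $\KL(P\|Q)=\E_P\log(dP/dQ)$, and $\rho_H$ is the Hausdorff distance. The law of the observed data is $P$.

\section{Identification}\label{S:id}

Let $S=(X,Z)$, with $X\in[-1,1]^{d_x}$ and $Z\in\mathbb R^{d_z}$. The intercept is one of the controls. Put $d=d_x+d_z$ and $\cS=[-1,1]^d$. The parameter space $\Theta$ is convex.

\begin{assumption}\label{A:report}
The researcher observes a report $R$ consisting of
\begin{enumerate}[label=(\roman*)]
\item a closed box $[X_l,X_u]\subseteq[-1,1]^{d_x}$ containing $X$;
\item for each control, either its value, which then lies in $[-1,1]$, or a blank;
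\item either the value of $Y$ or a blank.
\end{enumerate}
The regression model holds conditionally on $S$ whenever $S\in\cS$. The joint law of $(R,Y,S)$ is otherwise unrestricted.
\end{assumption}

A blank control may thus lie outside $[-1,1]$, where no model is imposed. A missing covariate whose bounded support is to be enforced belongs in $X$, with that support as its bracket.

Let $\cM_\theta$ be the set of laws of $R$ that the model can generate at $\theta$. Define
\[
\Theta_I\equiv\{\theta\in\Theta:P\in\cM_\theta\},
\qquad
K(\theta)\equiv\inf_{Q\in\cM_\theta}\KL(P\|Q).
\]
If no control is ever blank, $\Theta_I$ is the sharp identified set of Fankhauser and Peled (2026) for model \eqref{eq:model}. If $P$ is the empirical law of $n$ reports, then $-nK$ is the profile log-likelihood, up to a constant.

\subsection{Concavity of the Profile Likelihood}

Suppose first that $Y$ is binary and $F:\mathbb R\to(0,1)$ is continuous. Write $o_\theta(s)=F(s'\theta)/(1-F(s'\theta))$ for the odds. Let $D(r)$ be the set of $(y,s)\in\{0,1\}\times\cS$ consistent with the report $r$. Call $r$ \emph{anchored} if it has no blanks.

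A \emph{stake} is a Borel function $c:\{0,1\}\times\cS\to[0,1]$. Let $\cC$ be the set of continuous stakes with $\max c<1$. The \emph{payoff} of a stake is\footnote{Payoffs are continuous in $r$ for $c\in\cC$ and universally measurable for every stake.}
\begin{equation}\label{eq:payoff}
V^c_\theta(r)\equiv1-\sup_{(y,s)\in D(r)}c(y,s)
+\mathbf 1\{r\text{ anchored}\}\inf_{(y,s)\in D(r)}c(1-y,s)\,o_\theta(s)^{1-2y}.
\end{equation}
Think of $c(y,s)$ as an amount bet against outcome $y$ at covariate value $s$, at the odds that $\theta$ declares fair. Losses and winnings are each settled at the least favorable value consistent with the report. Winnings are paid only on anchored reports.

\begin{theorem}\label{T:likelihood}
Let Assumption~\ref{A:report} describe the model, and let $P$ be any law of reports.
\begin{enumerate}
\item In the binary logit model,
\begin{equation}\label{eq:dual}
K(\theta)=\sup_{c\in\cC}\E_P\log V^c_\theta,
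\qquad \Theta_I=\{\theta\in\Theta:K(\theta)=0\}.
\end{equation}
For each $\beta$, the function $K(\beta,\cdot)$ and the set $\{\gamma:(\beta,\gamma)\in\Theta_I\}$ are convex. For every nonempty compact convex $G\subset\mathbb R^{d_z}$,
\begin{equation}\label{eq:minimax}
\min_{\gamma\in G}K(\beta,\gamma)=\sup_{c\in\cC}\ \min_{\gamma\in G}\E_P\log V^c_{\beta,\gamma}.
\end{equation}
\item If $d_x=0$, $Y$ is binary, and $F$ and $1-F$ are positive and log-concave, then $\Theta_I$ is convex. This includes probit.
\item Suppose $d_x=0$ and the model gives $Y$ the conditional density
\[
f_\theta(y\mid s)=\exp\{\theta'T(y,s)-A(\theta,s)\}
\]
with respect to a $\sigma$-finite measure on a Euclidean space, where $T$ is Borel and $A$ is finite on $\Theta\times\cS$. Then $K$ is convex on $\Theta$, and $\Theta_I$ is convex.
\end{enumerate}
\end{theorem}

The substance of (a) is that the payoffs \eqref{eq:payoff} exhaust the restrictions of the model. Given that, convexity follows from their form. Under the logit link, an anchored report has
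\begin{equation}\label{eq:offset}
\log V^c_{\beta,\gamma}(r)=\log\bigl\{1-C_r+A_r\exp[(1-2y)z'\gamma]\bigr\},
\end{equation}
where $A_r\ge0$ and $C_r\le1$ do not depend on $\gamma$. This is convex in $\gamma$. For every other report, the payoff does not depend on $\theta$.

In the language of support functions, a fixed stake is an instrument whose positive and negative parts are rescaled separately as $\theta$ moves. The rescaling leaves the family of inequalities at each $\theta$ unchanged, and it reveals the convexity. Identity \eqref{eq:minimax} adds that whenever $\beta$ is incompatible with the data for all $\gamma\in G$, a single stake refutes all those $\gamma$ at once.

The condition in (b) is the usual one for concavity with complete data (Pratt, 1981). In (c), leaving the model unspecified outside $\cS$ is a substantive choice: $\Theta_I$ is in general only an outer set for the model imposed everywhere. For binary outcomes the choice matters much less.

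\begin{proposition}\label{P:global}
Let $Y$ be binary and let $F:\mathbb R\to(0,1)$ be a continuous distribution function. Suppose $\gamma_j\ne0$ for every control $j$ that is blank with positive probability under $P$. Then $K(\theta)$ is unchanged if the model is imposed at all values of $S$.
\end{proposition}

At such $\theta$, our convention only adds laws at zero divergence from the model imposed everywhere. No test can distinguish these laws from that model.

\subsection{Interval Covariates as Interval Outcomes}

We now return to the mean restriction \eqref{eq:model}, with no blanks and $\E|Y|<\infty$. Fix $\beta$. Define the largest range of the index within a bracket, and the midpoint residual, by
\[
w\equiv\operatorname*{ess\,sup}\sum_j|\beta_j|(X_{u,j}-X_{l,j}),
\qquad
\widetilde Y\equiv Y-\tfrac12(X_l+X_u)'\beta,
\qquad
U\equiv\widetilde Y-\E[\widetilde Y\mid Z].
\]

\begin{assumption}\label{A:noise}
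Either $w=0$, or almost surely the law of $U$ given $(X_l,X_u,Z)$ has a continuous density $p$ with
\[
w\sup_yp(y)\le4\min\Bigl\{\int_{2w}^\infty p,\ \int_{-\infty}^{-2w}p\Bigr\}.
\]
\end{assumption}

This condition involves only $P$ and $\beta$. It does not restrict the completions of the data that are considered. If $p$ is the $N(0,\sigma^2)$ density, it holds whenever $w\le0.7\sigma$.

\begin{theorem}\label{T:interval}
Suppose there are no blanks and $\E|Y|<\infty$. Fix $\beta$, and suppose that either
\begin{enumerate}
\item $Y$ is binary and $F:\mathbb R\to[0,1]$ is continuous and nondecreasing; or
\item $F$ is the identity and Assumption~\ref{A:noise} holds at $\beta$.
\end{enumerate}
Then there are extended real-valued functions $t_l,t_u$, determined by $P$ and $\beta$, such that for $(\beta,\gamma)\in\Theta$,
\[
(\beta,\gamma)\in\Theta_I\quad\Longleftrightarrow\quad t_l(Z)\le Z'\gamma\le t_u(Z)\quad\text{a.s.}
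\]
In particular, $\{\gamma:(\beta,\gamma)\in\Theta_I\}$ is convex.
\end{theorem}

The right-hand side is the identified set for a linear regression with an interval \emph{outcome} (Manski and Tamer, 2002). With finitely supported controls and polyhedral $\Theta$, sharp bounds on $\gamma$ given $\beta$ are values of linear programs.

The proof shows that, at each value of $Z$, the feasible intercepts form an interval. For binary outcomes, every support-function inequality splits into two with one-signed instruments, and each of these is monotone in the intercept. The splitting parallels the matching theorem of Mendelsohn and Dulmage (1958). It fails in linear regression, because a residual can change sign inside a bracket. There we rescale the two parts of the instrument exponentially and apply a minimum principle. Without Assumption~\ref{A:noise}, the feasible intercepts can be two isolated points (Lemma~\ref{L:gadget}).

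\section{Estimation and Inference}\label{S:inf}

This section concerns the binary logit model. Let $R_1,\dots,R_n$ be i.i.d.\ with law $P$, and let $\Theta$ be compact with $\|\theta\|_1\le B$ on $\Theta$. Choose a nonrandom compact convex set of stakes $\cC_n$ that contains zero and has finite dimension $J_n$. One example is the set of stakes that are constant in $s$ on each of $J_n/2$ cubes. Another is the convex hull of zero and finitely many given stakes. Define
\[
\widehat K_n(\theta)\equiv\max_{c\in\cC_n}\frac1n\sum_{i=1}^n\log V^c_\theta(R_i),
\qquad
K_n(\theta)\equiv\max_{c\in\cC_n}\E_P\log V^c_\theta.
\]
The confidence region and its critical value are
\begin{align*}
CS_n(1-\alpha)&\equiv\{\theta\in\Theta:n\widehat K_n(\theta)\le\tau_n\},\\
\tau_n&\equiv\log(1/\alpha)+J_n\log(n+1)+d\log(1+2Bn)+2.
\end{align*}

\begin{assumption}\label{A:sieve}
Every $c\in\cC$ is a uniform limit of stakes $c_n\in\cC_n$, and $J_n\log n/n\to0$.
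\end{assumption}

Cubes whose side shrinks slowly enough satisfy this assumption. For a nonempty closed $\Theta_0\subseteq\Theta$, consider the hypothesis $H_0:\Theta_I\cap\Theta_0\ne\emptyset$. It includes hypotheses about one coefficient or about a marginal effect at given covariates. The projection $p$-value $p_n$ is the infimum of the $\alpha\in(0,1)$ for which $CS_n(1-\alpha)$ misses $\Theta_0$, or one if there is none.

\begin{theorem}\label{T:inference}
In the logit model under Assumption~\ref{A:report}, the following hold for every $P$.
\begin{enumerate}
\item For every $n$, $\Theta_I\subseteq CS_n(1-\alpha)$ with probability at least $1-\alpha$. For each $\beta$, the set $\{\gamma:(\beta,\gamma)\in CS_n(1-\alpha)\}$ is convex.
\item For every $n$, with probability at least $1-\alpha$,
\[
CS_n(1-\alpha)\subseteq\{\theta:K_n(\theta)\le2(2+e^B)\tau_n/n\}.
\]
\item Under Assumption~\ref{A:sieve}, if $\Theta_I\neq\emptyset$, then $\rho_H(CS_n(1-n^{-2}),\Theta_I)\to0$ almost surely.
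\item Under Assumption~\ref{A:sieve}, $-n^{-1}\log p_n\to\min_{\Theta_0}K$ almost surely. Any sequence of $p$-values $p_n'$ that is valid in finite samples under $H_0$ satisfies $\limsup(-n^{-1}\log p_n')\le\min_{\Theta_0}K$ almost surely.
\end{enumerate}
\end{theorem}

By (d), projection costs nothing in the Bahadur sense, whatever the number of nuisance coefficients. Part (b) is a finite-sample counterpart. By Pinsker's inequality, every valid region contains a given $\theta$ with probability at least $1-\alpha-\sqrt{nK(\theta)/2}$. Hence, when $K_n=K$, the detectable divergence in (b) is optimal up to a factor of order $e^B\tau_n$. The proof of Theorem~\ref{T:program} shows that $K_n=K$ for cell-based stakes if $P$ has finite support and the covariate set of each report is a union of cells.

With many controls, a class rich enough to be informative can make $\tau_n$ large. One may instead fit a stake $\widehat c$ on an independent sample, by any method, and reject $\{\beta\}\times G$ when
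\[
\min_{\gamma\in G}\sum_{i=1}^n\log V^{\widehat c}_{\beta,\gamma}(R_i)\ge\log(1/\alpha).
\]
This test has level $\alpha$ by Lemma~\ref{L:dual} and Markov's inequality. By \eqref{eq:offset}, when $\sup\widehat c<1$ the minimization is an ordinary logit fit over $G$ with offsets. By \eqref{eq:minimax}, using one stake for all $\gamma$ sacrifices no identifying information.

\section{Implementation}\label{S:impl}

\subsection{An Exact Finite Program}

Let $P$ put mass $p_i>0$ on reports $r_1,\dots,r_N$, and let $D^X_i$ be the box in $r_i$. For an anchored report, put $\sigma_i=1-2y_i$. Call $j$ a \emph{partner} of the anchored report $i$ if $D^X_i\cap D^X_j\neq\emptyset$ and $r_j$ is consistent with outcome $1-y_i$ and controls $z_i$. Define
\[
g_{i0}\equiv\min_{x\in D^X_i}\exp(\sigma_ix'\beta),
\qquad
g_{ij}\equiv\min_{x\in D^X_i\cap D^X_j}\exp(\sigma_ix'\beta).
\]
Each minimum is found one coordinate at a time.

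\begin{theorem}\label{T:program}
Consider the logit model with finitely supported $P$.
\begin{enumerate}
\item $K(\beta,\gamma)$ is the value of
\begin{align*}
\max_{A,C}\quad&\sum_{i\text{ anchored}}p_i\log\{1-C_i+A_i\exp(\sigma_iz_i'\gamma)\}+\sum_{i\text{ not anchored}}p_i\log(1-C_i)\\
\text{subject to}\quad&0\le C_i\le1,\qquad0\le A_i\le g_{i0},\qquad A_i\le g_{ij}C_j\ \text{ for all partners $j$ of $i$}.
\end{align*}
\item Fix $d_x$. Let $P$ have rational entries, and let $\Theta_0\subseteq\{\|\theta\|_1\le B\}$ be a nonempty rational polytope. Then $\min_{\Theta_0}K$ can be computed to within $\varepsilon$ in time polynomial in the input length, $B$ and $1/\varepsilon$. If $d_x=0$, then $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

The program has at most $2N$ variables and $O(N^2)$ constraints in every dimension. Its feasible set does not depend on $\gamma$. Its objective is concave in $(A,C)$ and convex in $\gamma$.

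\subsection{Limits to Tractability}

\begin{proposition}\label{P:hard}
Let $\Theta=[-3,3]^d$ and let $P$ be finitely supported, with rational entries and no blanks. Suppose $\Theta_I$ is known to contain a point at which a designated coefficient is positive. It is NP-hard to decide whether $\Theta_I$ also contains a point at which that coefficient is negative, in each of the following models:
\begin{enumerate}
\item linear regression with $d_x=1$ and an unrestricted number of binary controls;
\item logit with $d_z=2$ and $d_x$ unrestricted, where each coordinate of $X$ is reported either exactly or as $[-1,1]$.
\end{enumerate}
\end{proposition}

With one bracketed covariate and many controls, the logit model is thus tractable while the linear model in general is not. Part (b) is of the same kind as known hardness results for interval linear systems (Kreinovich et al., 1998). It shows that enforcing support bounds on missing covariates can destroy both convexity and tractability.

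\section{Conclusion}

Sharp analysis with incomplete data need not involve a grid over the control coefficients. In the logit model, the profile log-likelihood stays concave in those coefficients under any observation process allowed by Assumption~\ref{A:report}. This leads to finite-sample inference, Bahadur-efficient subvector tests, and polynomial-time approximation for a fixed number of bracketed covariates. Convexity also holds for probit with either brackets or missing values, for exponential families with missing values, and for linear regression with sufficiently narrow brackets.

Some questions remain. We have not settled probit with brackets and missing values together, and our inference results are confined to logit. The constant in Assumption~\ref{A:noise} may not be the best one. Finally, convexity does not remove the statistical cost of learning a good stake when there are many continuous controls.

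\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Agrawal, S., W. Koolen and S. Juneja (2021). Optimal best-arm identification methods for tail-risk measures. \emph{NeurIPS}.
\item Aucejo, E., F. Bugni and V. J. Hotz (2017). Identification and inference on regressions with missing covariate data. \emph{Econometric Theory} 33.
\item Bahadur, R. R. (1971). \emph{Some Limit Theorems in Statistics}. SIAM.
\item Beresteanu, A., I. Molchanov and F. Molinari (2011). Sharp identification regions in models with convex moment predictions. \emph{Econometrica} 79.
\item Blum, A. and A. Kalai (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning} 35.
\item Botosaru, I., I. Loh and C. Muris (2026). An adversarial approach for models with a linear-in-measures representation. arXiv:2609.32076.
\item Canay, I. (2010). EL inference for partially identified models: large deviations optimality and bootstrap validity. \emph{Journal of Econometrics} 156.
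\item Chen, X., T. Christensen and E. Tamer (2018). Monte Carlo confidence sets for identified sets. \emph{Econometrica} 86.
\item Dunias, H. (2026). Finite-sample Hausdorff bounds and Hadamard sensitivity for regressions with MNAR covariates. arXiv:2609.17456.
\item Dupuis, P. and R. Ellis (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.
\item Fankhauser, M. and G. Peled (2026). Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345.
\item Gr\"otschel, M., L. Lov\'asz and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Gr\"unwald, P., R. de Heide and W. Koolen (2024). Safe testing. \emph{Journal of the Royal Statistical Society B} 86.
\item Jaeger, M. (2006). The AI\&M procedure for learning from incomplete data. \emph{UAI}.
\item Kaido, H. and Y. Zhang (2025). Universal inference for incomplete discrete choice models. arXiv:2501.17973.
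\item Koh, P. (2022). Estimating discrete games of complete information: bringing logit back in the game. Working paper.
\item Kreinovich, V., A. Lakeyev, J. Rohn and P. Kahl (1998). \emph{Computational Complexity and Feasibility of Data Processing and Interval Computations}. Kluwer.
\item Larsson, M., A. Ramdas and J. Ruf (2025). The numeraire e-variable and reverse information projection. \emph{Annals of Statistics} 53.
\item Manski, C. and E. Tamer (2002). Inference on regressions with interval data on a regressor or outcome. \emph{Econometrica} 70.
\item Mendelsohn, N. and A. Dulmage (1958). Some generalizations of the problem of distinct representatives. \emph{Canadian Journal of Mathematics} 10.
\item Plass, J., T. Augustin, M. Cattaneo and G. Schollmeyer (2015). Statistical modelling under epistemic data imprecision. \emph{ISIPTA}.
\item Pratt, J. (1981). Concavity of the log likelihood. \emph{Journal of the American Statistical Association} 76.
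\item Schaefer, T. (1978). The complexity of satisfiability problems. \emph{STOC}.
\item Schennach, S. (2014). Entropic latent variable integration via simulation. \emph{Econometrica} 82.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.
\item Wasserman, L., A. Ramdas and S. Balakrishnan (2020). Universal inference. \emph{PNAS} 117.
\end{list}}

\appendix

\section{Proofs of Theorem~\ref{T:likelihood} and Proposition~\ref{P:global}}

\subsection{Roadmap and tools}

Lemma~\ref{L:dual} shows that payoffs exhaust any binary model, which gives parts (a) and (b). Part (c) is proved by a direct construction. We use two standard results.

The first is the minimax theorem of Sion (1958). An infimum and a supremum over convex subsets of topological vector spaces commute if one set is compact and the objective is separately continuous, convex in the minimizing variable and concave in the maximizing one.

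The second is the Donsker--Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3). On a compact metric space,
\[
\KL(P\|Q)=\sup_{g\text{ continuous}}\{\E_Pg-\log\E_Q\exp g\}.
\]
In particular, $\KL(P\|\cdot)$ is weakly lower semicontinuous. Jensen's inequality also gives $\E_P\log V\le\KL(P\|Q)$ for every bounded measurable $V\ge0$ with $\E_QV\le1$.

\subsection{Auxiliary lemma}

\begin{lemma}\label{L:dual}
Let $Y$ be binary and $F:\mathbb R\to(0,1)$ continuous.
\begin{enumerate}[label=(\roman*)]
\item $\E_QV^c_\theta\le1$ for every stake $c$ and every $Q\in\cM_\theta$.
\item $K(\theta)=\sup_c\E_P\log V^c_\theta<\infty$, whether $c$ ranges over $\cC$ or over all stakes. The infimum defining $K$ is attained.
\item $P\in\cM_\theta$ if and only if $K(\theta)=0$, and if and only if $\E_PV^c_\theta\le1$ for all $c\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $S\in\cS$, then $(Y,S)\in D(R)$, so
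\[
V^c_\theta(R)\le1-c(Y,S)+c(1-Y,S)\,o_\theta(S)^{1-2Y}.
\]
Under the model, the right-hand side has conditional mean one given $S$. If $S\notin\cS$, a control is blank, so $V^c_\theta(R)\le1$.

(ii) Part (i) gives $\E_P\log V^c_\theta\le K(\theta)$ for every stake. We prove the reverse inequality in three steps.

\emph{Step 1: compactness.} The reports form a compact metric space, with one component for each pattern of blanks. Represent all latent values with $S\notin\cS$ by one isolated point $\partial$, and let
\[
\Omega=\{(r,\omega):\omega\in D(r)\}\cup\{(r,\partial):r\text{ has a blank control}\}.
\]
This set is compact. For $a\in C(\cS)$, define the continuous function
\[
\zeta_a(y,s)=a(s)\{y-(1-y)o_\theta(s)\},\qquad\zeta_a(\partial)=0.
\]
A law $\eta\in\Delta(\Omega)$ satisfies the model if and only if $\int\zeta_a\,d\eta=0$ for all $a\in C(\cS)$. The set $\cM_\theta$ consists of the report marginals of these laws. It is therefore nonempty, convex and weakly compact, and the infimum defining $K$ is attained.

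\emph{Step 2: separation.} The Donsker--Varadhan objective is convex in $Q$ and concave in $g$. By the minimax theorem,
\[
K(\theta)=\sup_g\Bigl\{\E_Pg-\log\max_{Q\in\cM_\theta}\E_Q\exp g\Bigr\}.
\]
Fix $k<K(\theta)$. Rescaling $\exp g$ gives a continuous $\varphi>0$ with $\E_P\log\varphi>k$ and $\max_{Q\in\cM_\theta}\E_Q\varphi<1$. A second application of the minimax theorem gives
\[
\max_{Q\in\cM_\theta}\E_Q\varphi
=\max_{\eta\in\Delta(\Omega)}\inf_a\int(\varphi+\zeta_a)\,d\eta
=\inf_a\max_\Omega(\varphi+\zeta_a).
\]
Hence some $a\in C(\cS)$ satisfies
\begin{equation}\label{eq:dom}
\varphi(r)\le1-\zeta_a(\omega)\qquad\text{for all }(r,\omega)\in\Omega.
\end{equation}

\emph{Step 3: from instruments to stakes.} Put $c=(\zeta_a)_+$. Thus $c(1,s)=a_+(s)$ and $c(0,s)=a_-(s)o_\theta(s)$. Applying \eqref{eq:dom} to exact reports shows that $c<1$, so $c\in\cC$. Checking $y=0$ and $y=1$ gives
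\[
(\zeta_a)_-(y,s)=c(1-y,s)\,o_\theta(s)^{1-2y}.
\]
We claim that $\varphi\le V^c_\theta$. There are three cases.
\begin{itemize}
\item If $r$ is anchored, use the identity $\max\zeta=\max\zeta_+-\min\zeta_-$ on $D(r)$. It gives $1-\max_{D(r)}\zeta_a=V^c_\theta(r)$.
\item If a control is blank, \eqref{eq:dom} also applies at $\partial$. Hence $\varphi(r)\le1-\max_{D(r)}(\zeta_a)_+=V^c_\theta(r)$.
\item If only the outcome is blank, $D(r)$ contains both outcomes at each of its covariate values. Since $\zeta_a(0,s)\zeta_a(1,s)\le0$, we have $\max_{D(r)}\zeta_a=\max_{D(r)}c$.
\end{itemize}
Therefore $\E_P\log V^c_\theta>k$, which proves the formula. Since $V^c_\theta\le1+\max_{\cS}\max(o_\theta,1/o_\theta)$, the value is finite.

(iii) If $P\in\cM_\theta$, then $\E_PV^c_\theta\le1$ for all $c\in\cC$ by (i). These inequalities imply $K(\theta)=0$, by Jensen's inequality and (ii). Finally, $K(\theta)=0$ implies $P\in\cM_\theta$ because the infimum is attained.
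\end{proof}

\subsection{Main proof of Theorem~\ref{T:likelihood}}

(a) Lemma~\ref{L:dual} gives \eqref{eq:dual}. For an anchored report, $y$ and $z$ are constant on $D(r)$. The factor $\exp[(1-2y)z'\gamma]$ therefore leaves the infimum in \eqref{eq:payoff}, which gives \eqref{eq:offset}. So $\log V^c_{\beta,\gamma}(r)$ is convex in $\gamma$ for every report, and $K(\beta,\cdot)$ is a supremum of convex functions. Since $K\ge0$, its zero set is convex.

The payoff is concave in $c$, because the supremum in \eqref{eq:payoff} is convex in $c$ and the infimum is concave. Its logarithm is then concave in $c$ too. On $\cC$, the function $\E_P\log V^c_{\beta,\gamma}$ is continuous in each argument. The minimax theorem gives \eqref{eq:minimax}.

(b) When $d_x=0$, an anchored report is exact. Its payoff is a constant plus a nonnegative multiple of $1/(1-F(s'\theta))-1$ or of $1/F(s'\theta)-1$. The reciprocal of a positive log-concave function is convex. Thus $\E_PV^c_\theta$ is convex in $\theta$, and Lemma~\ref{L:dual}(iii) gives the claim.

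(c) Fix $\lambda\in(0,1)$ and $Q_k\in\cM_{\theta_k}$ for $k=0,1$, with $\KL(P\|Q_k)<\infty$. Put $\theta=(1-\lambda)\theta_0+\lambda\theta_1$. For finite measures $\mu_0,\mu_1$, write $\bar\mu=(1-\lambda)\mu_0+\lambda\mu_1$. Write $\mu^\circ=\mu_0^{1-\lambda}\mu_1^\lambda$ for the geometric mean, defined through densities with respect to $\mu_0+\mu_1$. Then $\mu^\circ\le\bar\mu$. We construct $Q\in\cM_\theta$ with $Q\ge Q^\circ$.

Let $\eta_k$ be a joint law of $(R,Y,S)$ that generates $Q_k$ at $\theta_k$. Let $\nu_k$ be the law of $(Y,S)$ restricted to the event $S\in\cS$. Let $q_k\le\nu_k$ be its restriction to the event that $R$ has no blanks. We identify $q_k$ with the part of $Q_k$ on such reports.

The function $f_{\theta_0}^{1-\lambda}f_{\theta_1}^\lambda$ equals $f_\theta$ times a function of $s$. Hence, under $\nu^\circ$, the conditional density of $Y$ given $S$ is $f_\theta$. Put $q=\nu^\circ\wedge\bar q$. Since $q^\circ\le\nu^\circ$, $q^\circ\le\bar q$, $\nu^\circ\le\bar\nu$ and $\bar q\le\bar\nu$,
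\[
q^\circ\le q\le\bar q,\qquad\nu^\circ-q=(\nu^\circ-\bar q)_+\le\bar\nu-\bar q.
\]
Let $\xi=d(\nu^\circ-q)/d(\bar\nu-\bar q)\in[0,1]$.

Now build a finite measure on $(R,Y,S)$. Take exactly reported units with measure $q$. Add the units of $\bar\eta$ whose reports have a blank. Keep each such unit unchanged if $S\notin\cS$, and keep it unchanged with probability $\xi(Y,S)$ if $S\in\cS$. Alter the remaining units without changing their reports. If a control is blank, set it to $2$. Otherwise the outcome is blank, and we redraw it from $f_\theta(\cdot\mid S)$.

On $S\in\cS$, the exactly reported and unchanged units together have latent measure $q+(\nu^\circ-q)=\nu^\circ$. The redrawn units also have conditional density $f_\theta$. So the model holds at $\theta$. The report marginal $Q'$ equals $q$ on reports without blanks and $\bar Q$ on the others. Hence $Q^\circ\le Q'\le\bar Q$.

The measure $Q^\circ$ is nonzero, because $P$ is dominated by both $Q_0$ and $Q_1$. Since $Q'$ has mass at most one, normalizing it gives $Q\in\cM_\theta$ with $Q\ge Q^\circ$. Consequently,
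\[
\KL(P\|Q)\le(1-\lambda)\KL(P\|Q_0)+\lambda\KL(P\|Q_1).
\]
Taking infima shows that $K$ is convex. Taking $Q_0=Q_1=P$ gives $Q=P$, so $\Theta_I$ is convex. \qed

\subsection{Proof of Proposition~\ref{P:global}}

Imposing the model everywhere can only increase $K$. For the converse, fix $\varepsilon>0$ and a joint law generating $Q\in\cM_\theta$. We alter only the units with $S\notin\cS$.

Delete those with a blank in a control that is almost never blank under $P$. Their reports form a $P$-null set. Each remaining unit has a blank control with a nonzero coefficient. Set the first such control to $\pm M$ and the other blank controls to zero. For large $M>1$ and the appropriate sign, the model probability $f_\theta(Y\mid S)$ of the unit's outcome is at least $1/(1+\varepsilon)$.

Add a copy of the unit with the same covariates and blanks, the opposite outcome, and relative mass $f_\theta(1-Y\mid S)/f_\theta(Y\mid S)\le\varepsilon$. The model now holds at all values of $S$, and the total mass is at most $1+\varepsilon$. After normalization, the report law $Q'$ satisfies $Q'\ge Q/(1+\varepsilon)$ on a set of $P$-probability one. Thus $\KL(P\|Q')\le\KL(P\|Q)+\varepsilon$. \qed

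\section{Proof of Theorem~\ref{T:interval}}

\subsection{Auxiliary lemmas}

Fix $\beta$. For $a\in C([-1,1]^{d_x})$, use a regular conditional distribution to define
\[
H_z(a,t)=\E\Bigl[\max_{x\in[X_l,X_u]}a(x)\{Y-F(x'\beta+t)\}\Bigm|Z=z\Bigr].
\]
Let $I(z)=\{t:H_z(a,t)\ge0\text{ for all }a\}$. This set is closed. The first lemma is a conditional form of Theorem 1 of Fankhauser and Peled (2026). We include a proof because $Y$ may be unbounded.

\begin{lemma}\label{L:local}
Let $F$ be continuous and $(\beta,\gamma)\in\Theta$. Then $(\beta,\gamma)\in\Theta_I$ if and only if $Z'\gamma\in I(Z)$ almost surely.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of laws of $(R,X)$ with report marginal $P$ and $X\in[X_l,X_u]$. It is convex, tight and weakly closed. Put $m=y-F(s'\theta)$. For $a\in C(\cS)$, the map $\eta\mapsto\int am\,d\eta$ is continuous on $\Gamma$, since $Y$ has a fixed integrable marginal. The minimax theorem and a measurable choice of maximizer give
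\[
\max_{\eta\in\Gamma}\ \inf_{\|a\|_\infty\le1}\int am\,d\eta
=\inf_{\|a\|_\infty\le1}\E\bigl[H_Z(a(\cdot,Z),Z'\gamma)\bigr].
\]
The left-hand side is zero if and only if some $\eta\in\Gamma$ satisfies \eqref{eq:model}. If $Z'\gamma\in I(Z)$ almost surely, the right-hand side is zero.

Conversely, suppose it is zero. Taking products $a(x)b(z)$ with $b\ge0$ continuous shows that $H_Z(a,Z'\gamma)\ge0$ almost surely, for each $a$. A countable dense set of functions $a$ completes the proof.
\end{proof}

The second lemma is the main step for linear regression.

\begin{lemma}\label{L:sinh}
Let $w>0$ and $\kappa=4/w$. Let $p$ be a continuous density with finite mean, and put $\pi=\min\{\int_{2w}^\infty p,\int_{-\infty}^{-2w}p\}$. Suppose $\sup p\le\kappa\pi$. Let $a$ and $\rho$ be continuous functions on a compact box $D$, with $|\rho|\le w/2$. Define
\[
a_t=e^{\kappa t}a_+-e^{-\kappa t}a_-,
\qquad
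\phi(t)=\int\max_{x\in D}a_t(x)\{y-\rho(x)-t\}\,p(y)\,dy.
\]
Then, for $-w/2\le t_1<t<t_2\le w/2$,
\begin{equation}\label{eq:sinh}
\phi(t)\ge\frac{\sinh\kappa(t_2-t)}{\sinh\kappa(t_2-t_1)}\,\phi(t_1)
+\frac{\sinh\kappa(t-t_1)}{\sinh\kappa(t_2-t_1)}\,\phi(t_2).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to finitely many lines.} Take increasing finite subsets of $D$ with dense union. Include a zero of $a$ in each if $a$ has one. By dominated convergence, it suffices to prove \eqref{eq:sinh} with $D$ replaced by such a set. The integrand is then $h(y,t)p(y)$, where
\[
h=\max_jL_j,\qquad L_j(y,t)=b_j(t)(y-\rho_j-t),\qquad b_j(t)=a_je^{\kappa\sigma_jt},\qquad\sigma_j=\operatorname{sign}a_j.
\]
Delete duplicates, so that no two lines coincide at any $t$. Differentiating gives
\begin{equation}\label{eq:lines}
\partial_tL_j=\kappa\sigma_jL_j-b_j,\qquad\partial_t^2L_j=\kappa^2L_j-2\kappa|b_j|.
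\end{equation}

\emph{Step 2: the second derivative.} For each $t$, the maximizing line is unique for all but finitely many $y$. By dominated convergence, $\phi$ is continuously differentiable and $\phi'=\int(\partial_th)p$.

Two lines are parallel either for all $t$ or for none. In the second case their crossing point is analytic in $t$. So, apart from finitely many $t\in[-w/2,w/2]$, the order of the crossing points is locally constant. Near such a $t$, the graph of $h(\cdot,t)$ consists of a fixed sequence of lines with analytic breakpoints $y_k(t)$.

Let $J_k>0$ and $\Delta_k$ be the jumps of $\partial_yh$ and $\partial_th$ as $y$ crosses $y_k$. Implicit differentiation gives $y_k'=-\Delta_k/J_k$. Differentiating $\phi'$ piece by piece and using \eqref{eq:lines},
\begin{equation}\label{eq:second}
\phi''=\kappa^2\phi-2\kappa\int|\partial_yh|\,p+\sum_k\frac{\Delta_k^2}{J_k}\,p(y_k).
\end{equation}

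\emph{Step 3: $|\Delta_k|\le J_k$.} Suppose line $i$ is active to the left of $y_k$ and line $j$ to the right, with common value $v$ at $y_k$. By \eqref{eq:lines},
\[
\Delta_k=\kappa(\sigma_j-\sigma_i)v-J_k.
\]
The first term vanishes if the signs agree. It also vanishes if one slope is zero, since then $v=0$.

Otherwise $b_i<0<b_j$. Since $D$ is connected, $a$ has a zero, so the zero line is present and $v\ge0$. Moreover,
\[
\frac v{b_j}+\frac v{|b_i|}=\rho_i-\rho_j\le w,
\qquad\text{so}\qquad
v\le w\,\frac{b_j|b_i|}{b_j+|b_i|}\le\frac{wJ_k}4.
\]
Thus $0\le2\kappa v\le2J_k$, and again $|\Delta_k|\le J_k$.

\emph{Step 4: a differential inequality.} Let $b^+=\max_j(b_j)_+$ and $b^-=\max_j(b_j)_-$. Then $\sum_kJ_k\le b^++b^-$. By Step 3, the last term in \eqref{eq:second} is at most $(b^++b^-)\sup p$.

For $y\ge2w$, the numbers $y-\rho_j-t$ are at least $w$ and differ by at most $w$. The ratio of any two is therefore at least $1/2$. If $b^+>0$, the active line at such $y$ must have slope at least $b^+/2$. Likewise, $|\partial_yh|\ge b^-/2$ for $y\le-2w$. Hence $\int|\partial_yh|p\ge\pi(b^++b^-)/2$, and
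\[
\phi''-\kappa^2\phi\le(b^++b^-)(\sup p-\kappa\pi)\le0
\]
for all but finitely many $t\in[-w/2,w/2]$.

\emph{Step 5: the minimum principle.} Let $\psi$ be the left-hand side of \eqref{eq:sinh} minus the right-hand side. It is continuously differentiable, vanishes at $t_1$ and $t_2$, and satisfies $\psi''\le\kappa^2\psi$ outside a finite set. On a maximal subinterval of $(t_1,t_2)$ where $\psi<0$, it would be concave and vanish at both ends. This is impossible, so $\psi\ge0$.
\end{proof}

\subsection{Main proof of Theorem~\ref{T:interval}}

By Lemma~\ref{L:local}, it suffices to show that $I(z)$ is an interval for almost every $z$. We then take $t_l=\inf I(z)$ and $t_u=\sup I(z)$, with $t_l=+\infty$ and $t_u=-\infty$ if $I(z)$ is empty.

(a) For a given report, the residual $m=Y-F(x'\beta+t)$ is nonnegative on the whole box if $Y=1$, and nonpositive if $Y=0$. So the functions $a_+m$ and $-a_-m$ are $(am)_+$ and $-(am)_-$, in some order. The identity $\max\zeta=\max\zeta_++\max(-\zeta_-)$ gives
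\[
H_z(a,t)=H_z(a_+,t)+H_z(-a_-,t).
\]
The first term is nonincreasing in $t$ and the second is nondecreasing. If $t_1<t<t_2$ and $t_1,t_2\in I(z)$, then
\[
H_z(a,t)\ge H_z(a_+,t_2)+H_z(-a_-,t_1)\ge0.
\]

(b) Let $\mu=\E[\widetilde Y\mid Z=z]$. Taking $a\equiv\pm1$ shows that $I(z)\subseteq[\mu-w/2,\mu+w/2]$. This settles the case $w=0$.

Let $w>0$. Conditionally on $(X_l,X_u,Z)$, apply Lemma~\ref{L:sinh} to the density of $U$, with $\rho(x)=\{x-(X_l+X_u)/2\}'\beta$. The weights in \eqref{eq:sinh} are positive and do not depend on the box. Averaging over boxes therefore shows that $t\mapsto H_z(a_t,\mu+t)$ satisfies \eqref{eq:sinh}.

Suppose $\mu+t_1$ and $\mu+t_2$ belong to $I(z)$, and $t_1<t<t_2$. Then $H_z(a_t,\mu+t)\ge0$ for every $a$. Since $a\mapsto a_t$ is a bijection of $C([-1,1]^{d_x})$, it follows that $\mu+t\in I(z)$. \qed

\section{Proof of Theorem~\ref{T:inference}}

We first record two facts. Since $\cS=[-1,1]^d$, we have $0\le V^c_\theta\le1+e^B$ and $V^c_\theta\le\exp(\|\theta-\theta'\|_1)V^c_{\theta'}$. Hence $K$, $K_n$ and $\widehat K_n$ are nonnegative and $1$-Lipschitz in $\|\cdot\|_1$. Also, by the usual volume bound, every subset of $\Theta$ contains a $1/n$-net of itself with at most $(1+2Bn)^d$ points. Put $\ell_n=\log(1/\alpha)+d\log(1+2Bn)$.

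(a) Convexity follows from \eqref{eq:offset}. For coverage, we use the volume argument of Blum and Kalai (1999), which Agrawal, Koolen and Juneja (2021) apply to empirical divergences.

Fix $\theta\in\Theta_I$. Let $\Pi$ be the uniform distribution on $\cC_n$, let $\widehat c$ attain $\widehat K_n(\theta)$, and put $\delta=1/(n+1)$. The set $(1-\delta)\widehat c+\delta\cC_n$ has $\Pi$-measure $\delta^{J_n}$. On it, concavity and nonnegativity of payoffs give $V^c_\theta\ge(1-\delta)V^{\widehat c}_\theta$. Since $(1-\delta)^n\ge1/e$,
\[
\exp\{n\widehat K_n(\theta)\}\le e\,(n+1)^{J_n}\int\prod_{i=1}^nV^c_\theta(R_i)\,\Pi(dc).
\]
The integral has mean at most one, by Lemma~\ref{L:dual}(i). Apply Markov's inequality at each point of a net of $\Theta_I$. With probability at least $1-\alpha$, we have $n\widehat K_n\le\ell_n+J_n\log(n+1)+1$ on the net. The Lipschitz bound then gives $n\widehat K_n\le\tau_n$ on $\Theta_I$.

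(b) Put $\lambda=1/(1+e^B)$. The function $u\mapsto\{2/(1+e^u)\}^\lambda$ has a second derivative with the sign of $\lambda e^u-1$. It is thus concave on $\{e^u\le1+e^B\}$ and lies below its tangent at zero there. That is,
\[
\{(1+v)/2\}^{-\lambda}\le1-(\lambda/2)\log v\qquad\text{for }0\le v\le1+e^B.
\]
Fix $\theta$, and let $c$ attain $K_n(\theta)$. Then $c/2\in\cC_n$ and $V^{c/2}_\theta=(1+V^c_\theta)/2$. Therefore
\[
\E\exp\{-\lambda n\widehat K_n(\theta)\}\le\bigl\{\E_P(V^{c/2}_\theta)^{-\lambda}\bigr\}^n\le\exp\{-\lambda nK_n(\theta)/2\}.
\]
Apply Markov's inequality on a net of $\Theta$, and then the Lipschitz bound. With probability at least $1-\alpha$,
\[
n\widehat K_n(\theta)\ge nK_n(\theta)/2-\ell_n/\lambda-3/2\qquad\text{for all }\theta\in\Theta.
\]
Since $\ell_n/\lambda+3/2\le\tau_n/\lambda$, every $\theta\in CS_n(1-\alpha)$ then satisfies $nK_n(\theta)\le2(1+1/\lambda)\tau_n$.

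(c) Fix $\theta$ and $c\in\cC$, and take $c_n\in\cC_n$ converging uniformly to $c$. The payoffs converge uniformly, and $V^c_\theta\ge1-\max c>0$. The strong law gives $\liminf\widehat K_n(\theta)\ge\E_P\log V^c_\theta$ almost surely. Use a maximizing sequence in \eqref{eq:dual}, a countable dense set of $\theta$, and the Lipschitz bound. This gives
\begin{equation}\label{eq:liminf}
\sup_{\theta\in\Theta}\{K(\theta)-\widehat K_n(\theta)\}_+\to0\qquad\text{a.s.}
\end{equation}
With $\alpha=n^{-2}$, we have $\tau_n/n\to0$. The function $K$ is bounded away from zero outside any open neighborhood of $\Theta_I$ in $\Theta$. By \eqref{eq:liminf}, the region eventually lies in that neighborhood. By (a) and the Borel--Cantelli lemma, it eventually contains $\Theta_I$.

(d) Let $k=\min_{\Theta_0}K$. The upper bound is the classical one (Bahadur, 1971). Choose $\theta\in\Theta_0$ and $Q\in\cM_\theta$ with $\KL(P\|Q)=k$. Then $H_0$ holds under $Q$. Put $L_n=\prod_i(dP/dQ)(R_i)$. For $\varepsilon>0$, validity of $p_n'$ gives
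\[
P^n\{p_n'\le e^{-n(k+2\varepsilon)},\ L_n\le e^{n(k+\varepsilon)}\}
\le e^{n(k+\varepsilon)}Q^n\{p_n'\le e^{-n(k+2\varepsilon)}\}\le e^{-n\varepsilon}.
\]
Since $n^{-1}\log L_n\to k$ almost surely under $P$, the Borel--Cantelli lemma gives $\limsup(-n^{-1}\log p_n')\le k$.

By (a), this bound applies to $p_n$. On the other hand, the definition of $\tau_n$ gives
\[
-\log p_n=\Bigl\{n\min_{\Theta_0}\widehat K_n-J_n\log(n+1)-d\log(1+2Bn)-2\Bigr\}_+.
\]
Assumption~\ref{A:sieve} and \eqref{eq:liminf} then give $\liminf(-n^{-1}\log p_n)\ge k$. \qed

\section{Proofs of Section~\ref{S:impl}}

\subsection{Proof of Theorem~\ref{T:program}}

(a) Given a stake $c$, put $C_i=\sup_{D(r_i)}c$. For anchored $i$, put
\[
A_i=\inf_{x\in D^X_i}c(1-y_i,x,z_i)\exp(\sigma_ix'\beta).
\]
Then $A_i\le g_{i0}$, because $c\le1$. If $j$ is a partner of $i$, then $c(1-y_i,x,z_i)\le C_j$ on $D^X_i\cap D^X_j$, so $A_i\le g_{ij}C_j$. Thus $(A,C)$ is feasible, and its objective value is $\E_P\log V^c_\theta$.

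Conversely, let $(A,C)$ be feasible. Define the stake
\[
c(y,s)=\min\bigl(\{1\}\cup\{C_j:(y,s)\in D(r_j)\}\bigr).
\]
Then $\sup_{D(r_j)}c\le C_j$. For anchored $i$ and $x\in D^X_i$, the value $c(1-y_i,x,z_i)$ is either $1$, or $C_j$ for a partner $j$ with $x\in D^X_j$. In both cases the constraints give $c(1-y_i,x,z_i)\exp(\sigma_ix'\beta)\ge A_i$. So $\E_P\log V^c_\theta$ is at least the objective value. Lemma~\ref{L:dual}(ii) completes the proof.

(b) The ellipsoid method minimizes a Lipschitz convex function over a rational polytope to accuracy $\varepsilon$ using polynomially many approximate evaluations. The polynomial is in the input length, the logarithm of the Lipschitz constant, and $\log(1/\varepsilon)$ (Gr\"otschel, Lov\'asz and Schrijver, 1988, Chapters 4 and 6).

Consider first the program in (a), with $\varepsilon\le1/2$. Multiplying $(A,C)$ by $1-\varepsilon$ preserves feasibility and lowers the objective by at most $-\log(1-\varepsilon)$. So we may require $C_i\le1-\varepsilon$, and round the $g_{ij}$ down to rationals, at a cost of $O(\varepsilon)$. The objective is then concave, with Lipschitz constant $\exp(O(B))/\varepsilon$. Hence $K$ can be evaluated to accuracy $O(\varepsilon)$ in time polynomial in the input length, $B$ and $\log(1/\varepsilon)$.

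If $d_x=0$, then $K$ is convex and $1$-Lipschitz, and a second use of the ellipsoid method finishes the proof. Otherwise, cover the range of $\beta$ by $O((1+B/\varepsilon)^{d_x})$ cubes of $\ell_1$-radius $\varepsilon$. For each cube, with center $\beta^*$, minimize the convex function $(\beta,\gamma)\mapsto K(\beta^*,\gamma)$ over the points of $\Theta_0$ with $\beta$ in that cube. By the Lipschitz bound, the smallest value is within $O(\varepsilon)$ of $\min_{\Theta_0}K$. \qed

\subsection{Proof of Proposition~\ref{P:hard}}

\begin{lemma}\label{L:gadget}
Let $T$ be an interval-observed covariate, with the following distribution of reports:
\[
\begin{array}{l|ccccc}
\text{interval for }T&[-2,-1]&\{-1\}&[-1,1]&\{1\}&[1,2]\\
Y&-1&-2&0&2&1\\
23\times\text{probability}&8&2&3&2&8
\end{array}
\]
Some completion satisfies $\E[Y\mid T]=T+t$ if and only if $t=\pm1/5$.
\end{lemma}

\begin{proof}
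By symmetry, take $t\ge0$. Measure mass in units of $1/23$. At any value of $T$ other than $\pm1$, only one type of report can be present, so its residual $Y-T-t$ must vanish. The fifth type has a negative residual on $(1,2]$, so it lies entirely at $T=1$.

Let $q_\pm$ be the mass of the third type at $T=\pm1$, and let $k$ be the mass of the first type at $T=-1$. The residuals at $T=1$ and at $T=-1$ must sum to zero:
\[
2(1-t)-8t-q_+(1+t)=0,\qquad-2(1+t)-kt+q_-(1-t)=0.
\]
The first equation forces $t\le1/5$. Since $k\ge0$ and $q_++q_-\le3$,
\[
0\ge\frac{2-10t}{1+t}+\frac{2(1+t)}{1-t}-3=\frac{(1-3t)(1-5t)}{1-t^2}.
\]
Hence $t=1/5$. This value is feasible: take $q_+=0$ and $q_-=3$, and place the first type at $T=-6/5$.
\end{proof}

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). Given triples of distinct elements of $\{1,\dots,m\}$, it asks for signs $u_j\in\{-1,1\}$ such that each triple contains exactly one positive sign. Add a sign $u_0$, and consider the system
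\begin{equation}\label{eq:sat}
u_0+u_i+u_j+u_k=-2\qquad\text{for every triple }\{i,j,k\}.
\end{equation}
It always has the solution in which $u_0=1$ and all other signs are negative. It has a solution with $u_0=-1$ if and only if the instance is satisfiable.

In both constructions, a \emph{cell} is a value of $Z$, and all cells have equal probability. Completions can be chosen separately in different cells.

(a) Use an intercept and binary controls $Z_0,\dots,Z_m$.
\begin{itemize}
\item In the cell where all $Z_j$ vanish, observe $(X,Y)=(0,0)$ and $(1,2)$ exactly. This forces a zero intercept and $\beta=2$.
\item In the cell where only $Z_j=1$, use the reports of Lemma~\ref{L:gadget} with $T=2X$. This forces $\gamma_j=u_j/5$ with $u_j=\pm1$.
\item For each triple, observe $(X,Y)=(0,-2/5)$ in the cell where exactly $Z_0,Z_i,Z_j,Z_k$ equal one. This imposes \eqref{eq:sat}.
\end{itemize}
Thus $\Theta_I$ always contains a point with $\gamma_0>0$. It contains one with $\gamma_0<0$ if and only if the instance is satisfiable.

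(b) Let $X=(X_*,X_0,\dots,X_m)$. The controls are an intercept and a label that differs across cells. In each cell, all units report the same box. Such a cell is compatible with $\theta$ if and only if its observed log-odds lie in the range of the index over the box. Coordinates of $X$ not mentioned below are observed to be zero.
\begin{itemize}
\item Two cells have $X=0$, odds $1$, and labels $0$ and $1$. They force $\gamma=0$.
\item One cell has $X_*=1$ and odds $2$. It forces $\beta_*=\log2$.
\item For each $j$, one cell has $X_j\in[-1,1]$ and odds $2$. Another has $X_j=1$, $X_*\in[-1,1]$ and odds $1$. They force $|\beta_j|\ge\log2$ and $|\beta_j|\le\log2$, so $\beta_j=u_j\log2$ with $u_j=\pm1$.
\item For each triple, one cell has $X_0=X_i=X_j=X_k=1$ and odds $1/4$. This imposes \eqref{eq:sat}.
\end{itemize}
Thus $\Theta_I$ always contains a point with $\beta_0>0$. It contains one with $\beta_0<0$ if and only if the instance is satisfiable. \qed

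\end{document}
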